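# Capacity Theorems for K-Receiver Broadcast Channels with Deterministic Links That Fade One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $K$-receiver broadcast channel in which the input drives $m$ deterministic links, at most one link fades at each receiver in each channel use, and only the receivers know the state. The channel with two deterministic state components solved by Kim and El Gamal has two receivers and two on–off links. We give an outer bound without auxiliary random variables and show that it is the private message capacity region, for every $K$ and $m$, in two cases. In the first, the fading laws are hazard rate ordered (which is automatic for on–off links) and each receiver is weaker than another receiver on at most one link. In the second, the links are rectangular, e.g., linear. For on–off links, these are exactly the conditions for tightness with all link functions and with all fading laws, respectively. Under the ordering assumption alone, we find the sum capacity and show that $9/10$ of the outer bound is achievable. This constant is the best possible, already for three receivers and two state components.

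## I. Introduction

Consider a discrete memoryless broadcast channel (DM-BC) with finite input alphabet $\mathcal X$, $K\ge2$ receivers, and an i.i.d. state $(S_1,\dots,S_K)$ that is unknown to the sender. Receiver $j$ observes $(Y_j^n,S_j^n)$ and wishes to recover a private message of rate $R_j$. Codes, achievability, and the capacity region $\mathscr C$ are those of the DM-BC with outputs $(Y_j,S_j)$ [1].

Kim and El Gamal [2] found $\mathscr C$ for the two-receiver *broadcast channel with two deterministic channel states* (BC-TDCS). In this channel, receiver $j$ observes $f_1(X)$ with probability $p_j$ and $f_2(X)$ with probability $\bar p_j=1-p_j$. They showed that Marton's inner bound [3] meets the UV outer bound [4]. Capacity is also known for classes of product and sum channels [5], [6]. Marton's bound is now known to be suboptimal in general [7], and the general characterization in [8] needs unbounded auxiliary alphabets. All of these results concern two receivers.

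With more receivers, the capacity region is known for degraded channels [9] and for deterministic channels without state [1]. The closest results with state are for the layered erasure channel of Tse and Yates [10], [11] and the multiple input erasure channel of Dana and Hassibi [12]. In both models the sender chooses the symbols on different levels or inputs freely, and it is optimal to time-share each of them among the receivers. In the BC-TDCS, by contrast, $f_1(X)$ and $f_2(X)$ can constrain each other arbitrarily.

In this paper we keep these arbitrary constraints and allow any number of receivers and components. There are $m$ *links* $f_1,\dots,f_m$, which are arbitrary functions of $X$. Link $i$ has resolutions $f_{i0},f_{i1},\dots,f_{iL}=f_i$, where $f_{i0}$ is constant and $f_{i,l-1}$ is a function of $f_{il}$. The state $S_j=(S_{j1},\dots,S_{jm})\in[0:L]^m$ has *at most one coordinate smaller than $L$*, and
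$$
Y_j=\big(f_{1,S_{j1}}(X),\dots,f_{m,S_{jm}}(X)\big). \tag{1}
$$
We call this the *broadcast channel with one fading link* (BC-OFL). It has up to $mL+1$ state components. When $L=1$ the links are on–off, and we omit the index $l$. The BC-TDCS is the case $K=m=2$, $L=1$, with exactly one link off.

In Section II we establish the capacity region of two classes of BC-OFL for all $K$, $m$, and $L$. The first class contains every BC-TDCS, so the result contains [2, Theorem 1]. In Section III we assume only that the fading laws are ordered, which is no restriction when $L=1$. We find the sum capacity and determine $\mathscr C$ to within a sharp factor of $9/10$. We also show that for $L=1$ the conditions of Section II are needed. In Section IV we apply these results to the BC-TDCS with $K$ receivers.

Achievability uses Marton coding with successive decoding. The converse uses channel enhancement [13], in the weight-dependent form that Tse and Yates [10] gave for a single layered link. The observation that lets it handle dependent links is that every output entropy in (1) splits into concave terms and one nonnegative term that is the same for all receivers.

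## II. Deterministic Links and Any Number of Receivers

Let $F=(f_1,\dots,f_m)$, and let $F_{-i}$ be $F$ without $f_i$. A *layer* is a pair $e=(i,l)\in[1:m]\times[1:L]$. The *profile* $a_j$ of receiver $j$ is given by
$$
a_{je}=a_{jil}=\mathsf P\{S_{ji}\ge l\},\qquad a_{ji0}=1 .
$$
An array $(a_{il})$ is the profile of some state if and only if $1\ge a_{i1}\ge\dots\ge a_{iL}\ge0$ for each $i$ and $\sum_i(1-a_{iL})\le1$.

For $(U,X)$ independent of the state, define
$$
h_{il}(U)=H(f_{il}\mid f_{i,l-1},F_{-i},U),
$$
$$
D(U)=H(F|U)-\sum_eh_e(U)=\sum_{i=1}^m I(f_i;f_{i+1},\dots,f_m\mid f_1,\dots,f_{i-1},U)\ge0. \tag{2}
$$
We omit $U$ when it is constant. The quantity $D$ is Han's dual total correlation [14].

If link $i$ fades to level $s$, the entropy of $F$ given $U$ and the output is $\sum_{l>s}h_{il}(U)$. Averaging over the state shows that a channel with profile $a$ satisfies
$$
\mathsf H_a(U):=H(Y|U,S)=D(U)+\sum_ea_eh_e(U). \tag{3}
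$$

**Definition 1 (Ordered states, weak links).** Receiver $k$ *dominates* receiver $j$ on link $i$ if
$$
a_{kil}\,a_{jil'}\ge a_{kil'}\,a_{jil}\quad\text{for all }0\le l'<l\le L.
$$
The states are *ordered* if, on each link, one of any two receivers dominates the other. Receiver $j$ is *weak* on link $i$ if $a_{jil}<\max_ka_{kil}$ for some $l$.

Domination is the hazard rate order, and taking $l'=0$ shows that it implies $a_{kil}\ge a_{jil}$. When $L=1$ the states are always ordered.

**Definition 2 (Rectangular links).** For $\mathcal I\subseteq[1:m]$, join two points of $F(\mathcal X)$ if they differ in exactly one coordinate and that coordinate is in $\mathcal I$. Call the connected components *$\mathcal I$-classes*. The links are *rectangular* if every $[1:m]$-class is a Cartesian product of $m$ sets.

Let $\mathscr R$ be the set of nonnegative rate tuples such that
$$
R_j\le\theta_jD+\sum_e\theta_{je}\,a_{je}h_e,\qquad j\in[1:K], \tag{4}
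$$
for some $p(x)$ and some $\theta_j,\theta_{je}\ge0$ with $\sum_j\theta_j=1$ and $\sum_j\theta_{je}=1$ for every $e$.

**Theorem 1 (private message capacity region).** For every BC-OFL, $\mathscr C\subseteq\mathscr R$. Moreover, $\mathscr C=\mathscr R$ if

(a) the states are ordered and each receiver is weak on at most one link, or

(b) the links are rectangular.

*Proof.* For a nonzero weight vector $\lambda\ge0$, put $c=\max_j\lambda_j$ and $\alpha_e=\max_j\lambda_ja_{je}$. For fixed $p(x)$, the rates satisfying (4) form a polytope on which the maximum of $\lambda\cdot R$ is
$$
\Phi_\lambda(p)=cD+\sum_e\alpha_eh_e=c\,\mathsf H_{\alpha/c}. \tag{5}
$$
Here $\alpha/c$ is a profile, because it is nonincreasing in $l$ and lies between the profile of a receiver of weight $c$ and $1$. Thus $\Phi_\lambda$ is concave in $p$, and $\mathscr R$ is convex and compact. Both $\mathscr C$ and $\mathscr R$ are closed under lowering rates, so it suffices to compare $\max_{\mathscr C}\lambda\cdot R$ with $\max_p\Phi_\lambda(p)$. By continuity we may take all weights positive.

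For achievability we use the following form of Marton coding, which is proved in Appendix A.

**Lemma 1.** Let $(U_1,\dots,U_N,X)$ be finite random variables independent of the state, and let $\mathcal T_j\subseteq[1:N]$. Put $V_{jt}=(U_\tau:\tau\in\mathcal T_j,\ \tau<t)$. Suppose that $r_1,\dots,r_N\ge0$ satisfy
$$
r_t\le I(U_t;Y_j,S_j,V_{jt})-I(U_t;U^{t-1})\quad\text{for all }j\text{ and }t\in\mathcal T_j. \tag{6}
$$
Then $N$ independent messages with rates arbitrarily close to $r_1,\dots,r_N$ can be sent so that receiver $j$ reliably recovers those indexed by $\mathcal T_j$.

An *assignment* $\sigma$ gives each layer $e$ to a receiver $\sigma(e)$. It is *admissible* if
$$
a_{\sigma(i,l),i,l'}\ge a_{\sigma(i,l'),i,l'}\quad\text{for all }i\text{ and }1\le l'<l\le L.
$$
This is a separate condition on each link. Define
$$
d_{il}=I(f_{il};f_{i+1},\dots,f_m\mid f_{i,l-1},f_1,\dots,f_{i-1}).
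$$
These numbers are nonnegative, sum to $D$ by (2), and vanish on the last link. We are free to choose the numbering of the links.

**Lemma 2.** (i) For every $p(x)$ and every admissible $\sigma$, the region $\mathscr C$ contains the point
$$
R_j=\sum_{e:\,\sigma(e)=j}(d_e+a_{je}h_e),\qquad j\in[1:K].
$$
(ii) If the states are ordered, then for every $\lambda$ there is an admissible $\sigma^*$ with $\lambda_{\sigma^*(e)}a_{\sigma^*(e),e}=\alpha_e$ for all $e$.

To prove (i), apply Lemma 1 to $f_{11},\dots,f_{1L},f_{21},\dots,f_{mL}$ in this order. Let receiver $j$ decode every layer that it owns and all lower layers of the same links. When it decodes $(i,l)$, it already has $f_{i,l-1}$. If $S_{ji}\ge l$ it observes $f_{il}$, and otherwise it observes $F_{-i}$. Hence the right side of (6) is at least
$$
H(f_{il}\mid f_{i,l-1},f_1,\dots,f_{i-1})-(1-a_{jil})h_{il}=d_{il}+a_{jil}h_{il}.
$$
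By admissibility this is at least $d_{il}+a_{\sigma(i,l),i,l}h_{il}$, which we take as the rate of the layer.

To prove (ii), first suppose that the weights are positive and that, for each $e$, the nonzero numbers among $\lambda_ja_{je}$ are distinct. If $\alpha_e>0$, give $e$ to the unique maximizer. Let $l'<l$ with $\alpha_{il}>0$, and suppose that $j=\sigma^*(i,l')$ and $k=\sigma^*(i,l)$ differ. Multiplying
$$
\lambda_ja_{jil'}>\lambda_ka_{kil'}\quad\text{and}\quad\lambda_ka_{kil}>\lambda_ja_{jil}
$$
shows that $j$ does not dominate $k$. So $k$ dominates $j$, and $a_{kil'}\ge a_{jil'}$ as required.

Give a layer with $\alpha_e=0$ to the owner of the layer below it, or to any receiver if $l=1$. This preserves admissibility. Finally, a general $\lambda$ is a limit of weights of the above kind. Some assignment occurs infinitely often along the sequence, and it works for $\lambda$.

We now establish achievability in the two cases.

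*Case (a).* Choose $j$ with $\lambda_j=c$, and number its weak link, if it has one, last. Assign the last link according to $\sigma^*$ and all other layers to $j$. On those other layers $\alpha_e=ca_{je}$. Since $d_{ml}=0$, Lemma 2 gives $\lambda\cdot R=\Phi_\lambda(p)$.

*Case (b).* Let $G$ be the $[1:m]$-class of $F(X)$. For $m=2$ this is the Gács–Körner common part [15]. It is a function of each $F_{-i}$, hence of the output in every state $s$. Therefore
$$
H(f_{1,s_1},\dots,f_{m,s_m})\le H(G)+\sum_iH(f_{i,s_i}|G),
$$
with equality if the links are conditionally independent given $G$. Since the classes are products, we can make the links conditionally independent while keeping the law of every pair $(G,f_i)$. By (5), this does not decrease $\Phi_\lambda$. For the resulting input, $D=H(G)$ and $h_{il}=H(f_{il}|f_{i,l-1},G)$.

By the functional representation lemma [1], we can generate this input law from mutually independent $G$ and $T_{il}$, with $f_{il}$ a function of $(T_{il},G,f_{i,l-1})$. Then $I(G;Y_j,S_j)=D$ and
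$$
I(T_{il};Y_j,S_j)\ge a_{jil}\,I(T_{il};f_{il}\mid G,f_{i,l-1})=a_{jil}h_{il}.
$$
Apply Lemma 1, giving $G$ to a receiver of weight $c$ and $T_e$ to a receiver attaining $\alpha_e$. This achieves $\Phi_\lambda(p)$.

For the converse we prove a stronger bound, which is also needed in Section III.

**Lemma 3.** If $\lambda_1\ge\dots\ge\lambda_K>0$, then every $R\in\mathscr C$ satisfies
$$
\lambda\cdot R\le\max_{p(u,x)}\Big(\lambda_1H(Y_1|S_1)+\sum_e(\alpha_e-\lambda_1a_{1e})h_e(U)-(\lambda_1-\lambda_2)D(U)\Big). \tag{7}
$$

By the support lemma [1] we may take $|\mathcal U|\le|\mathcal X|$, so the maximum is attained.

We first show that if two profiles satisfy $a\le a'$ entrywise, then the first channel is a degraded version of the second. Choose disjoint intervals $[z_i,z_i+1-a_{iL})$ in $[0,1)$, and let $\omega$ be uniform on $[0,1)$. Let coordinate $i$ of $S$ be smaller than $l$ exactly when $\omega\in[z_i,z_i+1-a_{il})$. Define $S'$ in the same way from $a'$, with the same $z_i$ and $\omega$. Then $S\le S'$ coordinatewise. A receiver holding $(Y',S')$ can thus draw $S$ from $p(s|s')$ and compute $Y$.

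Now define
$$
\alpha_e^{(k)}=\max_{j\le k}\lambda_ja_{je},\qquad b_{ke}=\min\{1,\ \alpha_e^{(k)}/\lambda_k\}.
$$
Each $b_k$ is nonincreasing in $l$ and satisfies $a_k\le b_k\le1$, so it is a profile. Also $a_1=b_1\le b_2\le\dots\le b_K$. Replacing every $a_k$ by $b_k$ therefore gives a degraded BC whose capacity region contains $\mathscr C$.

Denote the outputs of this channel, including their states, by $Z_1,\dots,Z_K$. By the capacity theorem for degraded channels [9], [1, Ch. 5], its capacity region consists of the rates satisfying $R_k\le I(U_k;Z_k|U_{k-1})$ for some Markov chain $U_1\to\dots\to U_K=X$, with $U_0$ constant. We may assume that $U_k$ includes $U_{k-1}$. Since $\mathsf H_{b_K}(X)=0$,
$$
\begin{aligned}
\lambda\cdot R&\le\sum_{k=1}^K\lambda_k\big(\mathsf H_{b_k}(U_{k-1})-\mathsf H_{b_k}(U_k)\big)\\
&=\lambda_1H(Y_1|S_1)+\sum_{k=1}^{K-1}\big(\lambda_{k+1}\mathsf H_{b_{k+1}}(U_k)-\lambda_k\mathsf H_{b_k}(U_k)\big).
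\end{aligned}
$$
Observe that
$$
\lambda_{k+1}b_{k+1,e}-\lambda_kb_{ke}\le\min\{\lambda_k,\alpha_e^{(k+1)}\}-\min\{\lambda_k,\alpha_e^{(k)}\}\le\alpha_e^{(k+1)}-\alpha_e^{(k)} .
$$
The last difference is nonnegative, and $0\le h_e(U_k)\le h_e(U_1)$. By (3), the $k$th term of the sum is therefore at most
$$
\sum_e\big(\alpha_e^{(k+1)}-\alpha_e^{(k)}\big)h_e(U_1)-(\lambda_k-\lambda_{k+1})D(U_k).
$$
Sum over $k$ and drop the nonpositive terms containing $D(U_k)$ for $k\ge2$. This proves (7) with $U=U_1$.

Finally, $h_e(U)\le h_e$ and $D(U)\ge0$, so by (3) the expression in (7) is at most $\Phi_\lambda(p)$. Renumbering the receivers covers all positive $\lambda$. Hence $\mathscr C\subseteq\mathscr R$. ∎

**Remark 1.** In a two-receiver BC-TDCS with $p_1\ge p_2$, receiver 1 can be weak only on link 2 and receiver 2 only on link 1. So case (a) applies. For weights $(1,\lambda)$ with $\bar p_1/\bar p_2\le\lambda\le1$, for instance, (5) equals
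$$
p_1H(f_1)+\bar p_1H(f_2)+(\lambda\bar p_2-\bar p_1)H(f_2|f_1),
$$
which is the expression obtained in [2].

**Example 1 ($K$-receiver Blackwell channel with state).** Let $\mathcal X=[0:K]$, $m=K$, $L=1$, and $f_i=\mathbf 1\{X=i\}$. The component $F_{-i}$ confuses the inputs $0$ and $i$, so none of these $K$ components is a function of another. Let receiver $j$ lose each link $i\ne j$ with probability $\epsilon\le1/K$, and lose link $j$ otherwise. The links are not rectangular, but case (a) applies. With $\pi_x=\mathsf P\{X=x\}$, the capacity region is given by (4) with
$$
a_{jj}=(K-1)\epsilon,\qquad a_{ji}=1-\epsilon\quad(i\ne j),
$$
$$
h_i=(\pi_0+\pi_i)\,H_2\Big(\frac{\pi_i}{\pi_0+\pi_i}\Big),\qquad D=H(X)-\sum_ih_i,
$$
where $H_2$ is the binary entropy function.

**Example 2 (Finite-field links).** Let $\mathcal X$ be a vector space over a finite field, and let all $f_{il}$ be linear. Let $E_i$ be the subspace of vectors in $F(\mathcal X)$ that vanish outside link $i$. The $[1:m]$-classes are the cosets of $E_1\oplus\dots\oplus E_m$, so case (b) applies for all profiles. The uniform input maximizes the entropy of every component, so it is the only input needed in (4). The case $m=1$ recovers the layered erasure region of [10], [11].

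**Remark 2.** The restriction to one fading link at a time matters. If both links of the Blackwell channel can be lost together, the model includes the erasure Blackwell channel. There the natural analogue of (4) is the Blackwell region scaled by the probability of no erasure. Gohari and Nair [16] showed that this is strictly larger than the capacity region.

For two receivers, case (a) extends to a common message of rate $R_0$. This generalizes [2, Theorem 2].

**Theorem 2.** Let $K=2$ and assume condition (a). The capacity region with a common message is the set of nonnegative $(R_0,R_1,R_2)$ such that
$$
R_0\le\min_jI(W;Y_j|S_j),\qquad R_j\le\theta_jD(W)+\sum_e\theta_{je}a_{je}h_e(W),\quad j=1,2,
$$
for some $p(w,x)$ with $|\mathcal W|\le|\mathcal X|+mL$ and some $\theta_j,\theta_{je}$ as in (4).

Appendix B contains the proof.

## III. Receivers with More Than One Weak Link

We now allow arbitrary link functions and any number of weak links per receiver.

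**Theorem 3.** Suppose that the states of a BC-OFL are ordered, as is always the case when $L=1$.

(i) The sum capacity is
$$
\max_{p(x)}\Big(H(F)-\sum_e\big(1-\max_ja_{je}\big)h_e\Big).
$$

(ii) If some receiver of largest weight is weak on at most one link, then $\max_{\mathscr C}\lambda\cdot R=\max_p\Phi_\lambda(p)$.

(iii) $\frac9{10}\mathscr R\subseteq\mathscr C\subseteq\mathscr R$.

*Proof.* For (i), use $\sigma^*$ in Lemma 2 with all weights equal to $1$. The sum rate is $D+\sum_e\alpha_eh_e$, which matches the outer bound. Part (ii) is what the proof of case (a) of Theorem 1 shows.

For (iii), we may assume $m\ge2$, since a single link is rectangular. Fix $p(x)$ and $\lambda$, and normalize so that $c=\lambda_1=1$. Define
$$
\epsilon_i=1-a_{1iL},\qquad\delta_i=1-\alpha_{iL},
$$
$$
v_i=\sum_l\alpha_{il}h_{il},\qquad g_i=\sum_l(\alpha_{il}-a_{1il})h_{il}.
$$
Then $0\le\delta_i\le\epsilon_i$, $\sum_i\epsilon_i\le1$, and $\Phi_\lambda(p)=D+\sum_iv_i$. Let $\delta$ be the second entry when the $\delta_i$ are listed in nonincreasing order, so that $\delta\le1/2$. We use Lemma 2 in two ways.

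- Put a link with the largest $g_i$ last and assign it according to $\sigma^*$. Give all other links to receiver 1. The weighted sum rate is $\Phi_\lambda(p)-\Delta_1$, where $\Delta_1=\sum_ig_i-\max_ig_i$.
- Put a link with the largest $\delta_i$ last, and assign all links according to $\sigma^*$. The owner of a layer $(i,l)$ outside the last link has weight at least $\alpha_{il}\ge\alpha_{iL}\ge1-\delta$. The weighted sum rate is therefore at least $\Phi_\lambda(p)-\delta D$.

Let $\Delta=\min\{\Delta_1,\delta D\}$. It suffices to show that $\Phi_\lambda(p)\ge10\Delta$, and we may assume $\Delta>0$.

We first claim that
$$
a_{1il}\,\alpha_{iL}\ge a_{1iL}\,\alpha_{il}\quad\text{for all }i,l. \tag{8}
$$
Let receiver $k$ attain $\alpha_{il}$. If receiver 1 dominates $k$ on link $i$, then $\alpha_{il}=a_{1il}$, and (8) follows from $\alpha_{iL}\ge a_{1iL}$. Otherwise $k$ dominates receiver 1, and
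$$
a_{1il}\alpha_{iL}\ge\lambda_ka_{kiL}a_{1il}\ge\lambda_ka_{kil}a_{1iL}=\alpha_{il}a_{1iL}.
$$

Set $\eta_i=\delta$ for two links with the largest $\delta_i$, and $\eta_i=0$ for the others. Since $\alpha_{iL}\le1-\eta_i$, inequality (8) gives $a_{1il}\ge\alpha_{il}(1-\epsilon_i)/(1-\eta_i)$. Thus
$$
g_i\le\frac{\epsilon_i-\eta_i}{1-\eta_i}\,v_i\le\frac{\epsilon_i-\eta_i}{1-\delta}\,v_i .
$$
By the Cauchy–Schwarz inequality,
$$
\Big(\sum_i\sqrt{g_i}\Big)^2\le\frac{1-2\delta}{1-\delta}\sum_iv_i .
$$
On the other hand, with $M=\max_ig_i>0$,
$$
\sum_i\sqrt{g_i}\ge\sum_i\frac{g_i}{\sqrt M}=\frac{M+\Delta_1}{\sqrt M}\ge2\sqrt{\Delta}.
$$
Hence $0<\delta<1/2$. Combining the last two inequalities with $D\ge\Delta/\delta$ gives
$$
\Phi_\lambda(p)\ge\Delta\Big(\frac1\delta+\frac{4(1-\delta)}{1-2\delta}\Big)=\Delta\Big(2+\frac1\delta+\frac1{1/2-\delta}\Big)\ge10\Delta .\qquad∎
$$

### A. Optimality of the constant

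**Proposition 1.** The constant $9/10$ in Theorem 3 cannot be increased, even for the BC-TDCS with three receivers and $(p_1,p_2,p_3)=(1/2,1,0)$.

*Proof.* Let $\mathcal X$ be the set of incident point–line pairs in a projective plane of prime order $q$. Let $A=f_1(X)$ be the point and $B=f_2(X)$ the line. This is Muchnik's example of mutual information that cannot be extracted [17]. There are $\nu=q^2+q+1$ points and $\nu$ lines. Each line has $q+1$ points, and each point lies on $q+1$ lines.

Take $\lambda=(1,3/4,3/4)$, so that $c=1$ and $\alpha_1=\alpha_2=3/4$. For the uniform input,
$$
\Phi_\lambda=\log\frac{\nu}{q+1}+\frac32\log(q+1)=\log\nu+\frac12\log(q+1). \tag{9}
$$

We claim that every pmf on $\mathcal X$ satisfies, in bits,
$$
H(A|B)+H(B|A)-I(A;B)\le\log(q+1)+1. \tag{10}
$$
The argument is an entropy version of the usual edge count for graphs without four-cycles. Let $B'$ be a conditionally independent copy of $B$ given $A$, and put $\rho=\mathsf P\{B'=B\}$. Then
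$$
I(A;B'|B)=H(B'|B)-H(B'|A)\le I(A;B).
$$
Two distinct lines meet in exactly one point, so $H(A|B,B')\le\rho\log(q+1)$. Together these give
$$
H(A|B)-I(A;B)\le\rho\log(q+1).
$$
By first revealing whether $B'=B$, we also obtain
$$
H(B|A)=H(B'|A,B)\le1+(1-\rho)\log q .
$$
Adding the two bounds proves (10).

Apply (10) conditionally on each value of $U$ in Lemma 3. Every $R\in\mathscr C$ then satisfies
$$
\begin{aligned}
\lambda\cdot R&\le\max_{p(u,x)}\Big(\frac{H(A)+H(B)}2+\frac{h_1(U)+h_2(U)-D(U)}4\Big)\\
&\le\log\nu+\frac{\log(q+1)+1}4 .
\end{aligned}
$$
As $q\to\infty$, the ratio of this bound to (9) tends to $(9/4)/(5/2)=9/10$. ∎

### B. Necessity of the conditions for on–off links

**Theorem 4.** Let $L=1$.

(i) For fixed profiles, $\mathscr C=\mathscr R$ for every choice of $\mathcal X$ and $f_1,\dots,f_m$ if and only if each receiver is weak on at most one link.

(ii) For fixed links, $\mathscr C=\mathscr R$ for every $K$ and all profiles if and only if the links are rectangular.

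(iii) A given channel with $m=2$ has $\mathscr C=\mathscr R$ if and only if no receiver is weak on both links or the links are rectangular.

*Proof.* Sufficiency in each part follows from Theorem 1. For necessity, suppose that $\mathscr C=\mathscr R$ and that receiver 1 is weak on a nonempty set $\mathcal I$ of links. We show that every $\mathcal I$-class is a product. For two links, the argument amounts to the known criterion for extracting mutual information; see [15], [18].

Take $\lambda=(1+\tau,1,\dots,1)$, with $\tau>0$ so small that $\alpha_i>\lambda_1a_{1i}$ for all $i\in\mathcal I$. The expression in (7) equals
$$
\Phi_\lambda(p)-\tau D(U)-\sum_i(\alpha_i-\lambda_1a_{1i})\,I(U;f_i|F_{-i}).
$$
Since $\mathscr C=\mathscr R$, there is a $p(u,x)$ whose marginal $p(x)$ maximizes $\Phi_\lambda$ and for which
$$
D(U)=0,\qquad I(U;f_i|F_{-i})=0\quad(i\in\mathcal I). \tag{11}
$$

Under the profile $\alpha/c$, there is a positive probability that no link is off, because
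$$
\sum_i(1-\alpha_i/c)<\sum_i(1-a_{1i})\le1 .
$$
So $\Phi_\lambda$ is a positive multiple of $H(F)$ plus a nonnegative combination of the $H(F_{-i})$. It follows that $F(X)$ has full support on $F(\mathcal X)$. Indeed, mixing in a missing value with small probability $t$ would increase $H(F)$ by $t\log(1/t)-O(t)$, while by concavity the other entropies would fall by at most $O(t)$.

By full support and (11), $p(u|F=z)$ is constant as $z$ ranges over an $\mathcal I$-class $\Gamma$. Choose $u$ for which this constant is positive. Identity (2) holds for every numbering of the links, so $D(U)=0$ makes the links independent given $U=u$. The support of $F$ given $U=u$ is thus a product set $\Pi$ with $\Gamma\subseteq\Pi\subseteq F(\mathcal X)$.

In $\Pi$, fix the coordinates outside $\mathcal I$ at their values on $\Gamma$. The resulting product set contains $\Gamma$ and is connected by changes of single coordinates in $\mathcal I$. It therefore equals $\Gamma$, as claimed.

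For (i), suppose that a receiver is weak on two links. Let these links take the joint values $(0,0),(0,1),(1,0)$, and let the other links be constant. The only class is not a product, so $\mathscr C\ne\mathscr R$. For (ii), take $K=2$, $a_{1i}=1-1/m$, and $a_{2i}=1$, so that $\mathcal I=[1:m]$. For (iii), a receiver that is weak on both links has $\mathcal I=\{1,2\}$. ∎

## IV. Two Channel State Components

We return to the channel of [2], now with $K$ receivers. Receiver $j$ observes $f_1(X)$ with probability $p_j$ and $f_2(X)$ otherwise. The inequalities (4) become
$$
R_j\le\theta_jI(f_1;f_2)+\theta_{j1}\,p_jH(f_1|f_2)+\theta_{j2}\,\bar p_jH(f_2|f_1).
$$
Let $\mathscr C_2$ be the region obtained by time sharing among codes that each serve at most two receivers.

**Corollary 1.** For all $K$, $f_1$, $f_2$, and $p_1,\dots,p_K$, the following hold.

(i) The sum capacity is
$$
\max_{p(x)}\Big(I(f_1;f_2)+\big(\max_jp_j\big)H(f_1|f_2)+\big(\max_j\bar p_j\big)H(f_2|f_1)\Big).
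$$

(ii) $\mathscr C=\mathscr R$ if and only if the $p_j$ take at most two distinct values or $(f_1,f_2)$ is rectangular.

(iii) $\frac9{10}\mathscr R\subseteq\mathscr C_2\subseteq\mathscr C\subseteq\mathscr R$. The constant is the best possible over this class, both in $\frac9{10}\mathscr R\subseteq\mathscr C$ and in $\frac9{10}\mathscr C\subseteq\mathscr C_2$.

*Proof.* Part (i) is Theorem 3(i). Receiver $j$ is weak on both links exactly when $\min_kp_k<p_j<\max_kp_k$, so (ii) follows from Theorem 4(iii).

There are only two layers, so each scheme in the proof of Theorem 3 serves at most two receivers. This gives the inclusions in (iii), and Proposition 1 gives the first optimality claim.

For the second claim, let $X=(X_0,X_1,X_2)\in\{0,1\}^3$, $f_1=(X_0,X_1)$, and $f_2=(X_0,X_2)$. Use the probabilities and weights of Proposition 1. By Example 2 the uniform input is optimal, and it gives $D=h_1=h_2=1$. The weighted sum capacity is $1+\frac34+\frac34=\frac52$. For the pairs $\{1,2\}$ and $\{1,3\}$ it is $1+\frac34+\frac12=\frac94$, and for the pair $\{2,3\}$ it is $3\cdot\frac34=\frac94$. The ratio is $9/10$. ∎

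## V. Conclusion

We extended the capacity theorem of Kim and El Gamal to any number of receivers and any number of deterministic links that fade one at a time. The capacity region is given by (4) when the states are ordered and each receiver has at most one weak link, and also when the links are rectangular. For ordered states in general, the same formula gives the sum capacity and is correct to within the sharp factor $9/10$.

For the BC-TDCS with at least three distinct state probabilities and nonrectangular components, we showed that the capacity region is strictly smaller than (4). We have not determined its exact boundary in that case.

## Appendix A: Proof of Lemma 1

If the channel to receiver $j$ has zero capacity, then (6) forces $r_t=0$ for all $t\in\mathcal T_j$. We discard such receivers. Fix $\eta>0$, put $I_t=I(U_t;U^{t-1})$, and choose small typicality parameters $\varepsilon_1<\dots<\varepsilon_{N+1}<\varepsilon$. We use the typicality lemmas of [1].

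*Codebooks.* For each $t$ and each of the $2^{nr_t}$ values of message $t$, generate $2^{n(I_t+\eta)}$ codewords i.i.d. according to $p(u_t)$. Give every codeword an independent label, uniform on $[1:2^{2n\eta}]$.

*Encoding.* For $t=1,\dots,N$, select the first codeword for the value of message $t$ that is jointly $\varepsilon_t$-typical with those already selected. By the covering lemma, all steps succeed with probability tending to one. Transmit the first $x^n$, in a fixed ordering of $\mathcal X^n$, that is jointly $\varepsilon_{N+1}$-typical with the selected codewords. Such a sequence exists for large $n$. Then send the $N$ selected labels to each receiver in turn with point-to-point codes, which takes $O(n\eta)$ further channel uses.

*Decoding.* Receiver $j$ treats $t\in\mathcal T_j$ in increasing order. It looks for the unique index in codebook $t$ that has the announced label and whose codeword is jointly $\varepsilon$-typical with $(y_j^n,s_j^n)$ and the codewords already decoded.

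*Error analysis.* The selected codewords pass these tests with probability tending to one, by the conditional typicality lemma. To bound the probability of a first error, we may supply the decoder with the correct labels and the correct earlier codewords.

Fix an index in codebook $t$. If encoding succeeds and this index is not selected, then deleting it changes neither the selected codewords, nor their labels, nor $x^n$. In the system with the index deleted, its codeword and label are independent of all these variables and of the state. By the joint typicality lemma, the probability that encoding succeeds, the index is not selected, and it passes the test is at most
$$
2^{-2n\eta}\,2^{-n(I(U_t;Y_j,S_j,V_{jt})-\gamma(\varepsilon))},
$$
where $\gamma(\varepsilon)\to0$ as $\varepsilon\to0$.

There are $2^{n(r_t+I_t+\eta)}$ indices. By (6), the union bound is at most $2^{-n(\eta-\gamma(\varepsilon))}$, which tends to zero for small $\varepsilon$. The rates achieved are $r_t/(1+O(\eta))$, and $\eta$ is arbitrary. ∎

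## Appendix B: Proof of Theorem 2

Without the cardinality bound, the stated region is convex, since a time-sharing variable can be included in $W$. By the support lemma, $|\mathcal X|+mL$ values of $W$ suffice to preserve $p(x)$, $D(W)$, and all $h_e(W)$. By (3), this also preserves $I(W;Y_j|S_j)$. So the region is compact and convex, and its maximum weighted sum for $(\lambda_0,\lambda_1,\lambda_2)\ge0$ is
$$
\max_{p(w,x)}\Big(\lambda_0\mu+cD(W)+\sum_e\alpha_eh_e(W)\Big),\qquad\mu=\min_jI(W;Y_j|S_j). \tag{12}
$$
Here $c$ and $\alpha_e$ are computed from $(\lambda_1,\lambda_2)$.

For achievability, put $W$ first in Lemma 1, with rate $\mu$, and let both receivers decode it. Follow it with the layers, assigned as in case (a) of Theorem 1. The computation in Lemma 2(i) is unchanged except that every entropy is conditioned on $W$. This achieves (12).

For the converse, assume $\lambda_1\ge\lambda_2$ by symmetry. If $\lambda_0\le\lambda_1$, then $(R_0+R_1,R_2)\in\mathscr C$, so Theorem 1 bounds the weighted sum by (12) with $W$ constant.

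Now let $\lambda_0>\lambda_1$. The UVW outer bound [19] implies that every achievable triple satisfies, for some $p(u,w,x)$,
$$
\begin{aligned}
R_0&\le\mu,\\
R_0+R_1&\le\mu+I(U;Y_1|W,S_1),\\
R_0+R_1+R_2&\le\mu+I(U;Y_1|W,S_1)+I(X;Y_2|U,W,S_2).
\end{aligned}
$$
Multiply these inequalities by $\lambda_0-\lambda_1$, $\lambda_1-\lambda_2$, and $\lambda_2$, respectively, and add them. By (3), the weighted sum is at most
$$
\lambda_0\mu+\lambda_1\mathsf H_{a_1}(W)-(\lambda_1-\lambda_2)D(U,W)+\sum_e(\lambda_2a_{2e}-\lambda_1a_{1e})h_e(U,W).
$$
Since $D(U,W)\ge0$ and $0\le h_e(U,W)\le h_e(W)$, this is at most (12). ∎
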